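# Chain Graphs and the Cost of Between Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson showed that directed graph models, with any latent and selection variables, are 'between separated' and 'co-connection determined', and that neither standard Markov property for chain graphs is between separated. We ask whether some other Markov property for chain graphs could be. We consider all *proper* properties: those which ignore the names of the vertices, extend separation and d-separation, are monotone under edge deletion, make non-adjacent vertices separable, and let every path transmit dependence.

We construct a proper property with both of Richardson's features, also in the presence of latent and selection variables. On $n\ge4$ vertices it has a faithful data generating process with at most $8n$ states per variable. Large variables are unavoidable. For every proper, between separated property, faithful positive distributions for all graphs require more than $\sqrt{n-2}$ states, and faithful nonsingular Gaussian distributions require vector variables of dimension $n-2$. Dimension $n$ is attained by a second construction. If between separation must also survive selection, the least possible Gaussian dimension is $2^{\Theta(n)}$.

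## 1. Introduction

Chain graphs generalize both undirected graphs and acyclic directed graphs (DAGs). They are usually read with the LWF Markov property (Lauritzen and Wermuth [8]; Frydenberg [3]) or the AMP property (Andersson, Madigan and Perlman [1]).

Richardson [14] found a principle that is lost under both readings. In an undirected or directed graph, if $X$ and $Y$ are separated by a set, then they are separated by those members of the set which lie between them. This remains true with latent and selection variables, but it fails for an LWF chain graph and for an AMP chain graph on four vertices. A companion principle, co-connection determination, fails for LWF and holds for AMP.

These counterexamples concern two particular definitions. Is between separation lost under *every* reasonable reading of chain graphs? We show that the answer depends on the size of the variables. Section 2.4 lists five conditions, met by both LWF and AMP, which define a proper Markov property. The table gives the least $d$ for which some proper property has the stated feature and has, for every chain graph on $n\geq4$ vertices, a faithful nonsingular Gaussian distribution with variables of dimension at most $d$.

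| Feature required | Lower bound on $d$ | Upper bound on $d$ |
|---|---|---|
| None (known [9, 12]) | $1$ | $1$ |
| Between separation | $n-2$ | $n$ |
| Between separation, also with latent and selection variables | $4^{\lfloor (n-1)/5\rfloor}$ | $n^2 2^{n-3}$ |

For strictly positive discrete distributions, the least number of states in either of the last two rows is more than $\sqrt{n-2}$ and at most $8n$. Thus, for large graphs, Richardson's negative result extends to all proper properties realized by positive discrete or Gaussian variables of bounded size. Without the bound it does not extend.

Several later papers bear on the question. Richardson and Spirtes [15] compare the LWF and AMP models with ancestral graph models. Lauritzen and Richardson [6] give equilibrium processes for LWF models, and Peña [13] derives AMP models from DAGs with deterministic, latent and selection variables. These papers keep the two Markov properties fixed. Drton [2] describes four properties for chain graphs, of which only LWF and AMP agree with separation on undirected graphs. Lauritzen and Sadeghi [7] place three of the four under one criterion. We know of no earlier proper property that is between separated, and of no earlier lower bound covering all such properties.

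Section 2 gives definitions. Section 3 introduces the new property and its data generating process, and Section 4 gives the bounds. Section 5 examines the assumptions and Section 6 concludes. The lemmas and longer proofs are in Section 7.

## 2. Graphs and Markov Properties

### 2.1. CHAIN GRAPHS

Fix a set $\mathbf V$ of $n\ge4$ vertices. A *chain graph* on $\mathbf V$ has at most one edge, directed or undirected, between any two vertices, and no partially directed cycle. A *subgraph* is obtained by deleting edges. When a graph is specified by its edges, all unmentioned vertices are isolated.

We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{ne}(v)$ for its neighbours along undirected edges. The set $\mathrm{An}(\mathbf Z)$ consists of $\mathbf Z$ and all vertices with a directed path to $\mathbf Z$. A vertex $v$ is *anterior* to $w$ if $v=w$ or there is a path from $v$ to $w$ whose edges are undirected or point towards $w$. The *chain components* are the connected components formed by the undirected edges. For a chain component $\tau$, let $\mathrm{nd}(\tau)$ be the set of vertices to which no vertex of $\tau$ is anterior.

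The *skeleton* is obtained by forgetting directions. A *branch at* $v$ is a connected component of the skeleton with $v$ removed. A *path* has distinct vertices, while a *walk* need not. An inner vertex of a path, or an inner occurrence of a vertex on a walk, is a *triplex* if the edges there have one of the forms
$$\to v\leftarrow,\qquad \to v\,-,\qquad -\,v\leftarrow .$$

### 2.2. BETWEEN SEPARATION AND CO-CONNECTION

A *model* is a set of conditional independence statements. A *Markov property* $R$ assigns a model to each chain graph $G$. We write $G\models_R \mathbf X\perp\mathbf Y\mid\mathbf Z$ for its statements. If $\mathbf V$ is partitioned into observed, selection and latent variables $\mathbf O,\mathbf S,\mathbf L$, then $G(\mathbf O,\mathbf S,\mathbf L)$ is the model on $\mathbf O$ which contains $\mathbf X\perp\mathbf Y\mid\mathbf Z$ when $G\models_R\mathbf X\perp\mathbf Y\mid\mathbf Z\cup\mathbf S$. A *directed graph model* is one obtained in this way from d-separation in a directed graph.

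The following notions are from [14]. Two vertices are *inseparable* in a model if they are not independent given any set. The *inseparability graph* joins all such pairs. In that graph, $\mathrm{Between}(X,Y)$ is the set of vertices on paths from $X$ to $Y$. The set $\mathrm{CoCon}(X,Y)$ consists of the vertices joined to $X$ by a path avoiding $Y$ and to $Y$ by a path avoiding $X$. A model is *between separated* if
$$X\perp Y\mid\mathbf W\ \Longrightarrow\ X\perp Y\mid \mathbf W\cap\mathrm{Between}(X,Y),$$
and *co-connection determined* if
$$X\perp Y\mid\mathbf W\ \Longleftrightarrow\ X\perp Y\mid \mathbf W\cap\mathrm{CoCon}(X,Y).$$

We say that $R$ has one of these features if the model of every chain graph has it. It has the feature *hereditarily* if every $G(\mathbf O,\mathbf S,\mathbf L)$ has it. Richardson's theorems for directed graphs are of the hereditary kind. We use them in the following form.

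**(F1)** ([14], Corollary 1.) In a directed graph model, if $X$ and $Y$ are d-connected given $\mathbf Z\cup\mathbf S$, then some such d-connecting path has all its observed inner vertices in $\mathrm{Between}(X,Y)$.

**(F2)** ([14], Theorem 2.) Every directed graph model is co-connection determined.

### 2.3. THE AMP PROPERTY

We use the path criterion of Levitz, Perlman and Madigan [9], as formulated in [13]. A path is *AMP-open* given $\mathbf Z$ if every triplex is in $\mathrm{An}(\mathbf Z)$ and every other inner vertex is outside $\mathbf Z$, with one exception: a vertex traversed as $-\,v\,-$ may lie in $\mathbf Z$ if it has a parent outside $\mathbf Z$. Then $G\models_{AMP}\mathbf X\perp\mathbf Y\mid\mathbf Z$ if no path from $\mathbf X$ to $\mathbf Y$ is AMP-open given $\mathbf Z$.

A *graphoid* is a model closed under symmetry, decomposition, weak union, contraction and intersection [11]. It is *compositional* if $\mathbf X\perp\mathbf Y\mid\mathbf Z$ and $\mathbf X\perp\mathbf W\mid\mathbf Z$ imply $\mathbf X\perp\mathbf Y\cup\mathbf W\mid\mathbf Z$. Distributions with positive densities give graphoids, and nonsingular Gaussian distributions give compositional graphoids.

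**(F3)** (Peña [13], Theorems 5 and 6.) The AMP model of $G$ is the smallest compositional graphoid that contains the following statements, for each chain component $\tau$, each $v\in\tau$ and each $w\neq v$ not adjacent to $v$:

- $v\perp w\mid\mathrm{pa}(v)$, if $w\in\mathrm{nd}(\tau)$;
- $v\perp w\mid \mathrm{ne}(v)\cup\mathrm{pa}(\{v\}\cup\mathrm{ne}(v))$, if $w\in\tau$.

### 2.4. PROPER MARKOV PROPERTIES AND COMPLETENESS

A Markov property is **proper** if it satisfies these conditions.

- **(R1)** Permuting the vertices of a graph permutes its model in the same way.
- **(R2)** It agrees with separation on undirected graphs and with d-separation on DAGs.
- **(R3)** A statement entailed by a graph is entailed by all its subgraphs.
- **(R4)** Non-adjacent vertices are separable.
- **(R5)** If the edges of a graph form a single path with endpoints $X,Y$, then for some $\mathbf Z$ the graph does not entail $X\perp Y\mid\mathbf Z$.

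The property need not be given by a criterion on paths or walks. By (R2) and (R3), adjacent vertices are inseparable, so the inseparability graph of $G$ is its skeleton.

A distribution is *faithful* to $G$ under $R$ if its independences are exactly those entailed. We call $R$ *complete* for a class of distributions if the class contains a faithful distribution for every chain graph on $\mathbf V$. (This is 'strong completeness' in [14].) Two classes are considered:

- $\mathcal D(q)$: strictly positive distributions in which each variable has at most $q$ states;
- $\mathcal N(d)$: nonsingular Gaussian distributions in which each variable is a vector of dimension at most $d$.

**(F4)** (Spirtes, Glymour and Scheines [16]; Meek [10].) Every DAG has faithful distributions in $\mathcal N(1)$ and in $\mathcal D(2)$.

## 3. A Between Separated Markov Property

### 3.1. TRIPLEX SEPARATION

Remove the exception from the AMP criterion. That is, call a path *open* given $\mathbf Z$ if every triplex is in $\mathrm{An}(\mathbf Z)$ and every other inner vertex is outside $\mathbf Z$.

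**Triplex Separation ($\models_{TS}$).** $G\models_{TS}\mathbf X\perp\mathbf Y\mid\mathbf Z$ if no path from $\mathbf X$ to $\mathbf Y$ is open given $\mathbf Z$.

Every AMP independence is a TS independence. Richardson's counterexample for AMP has the edges $A\to C$ and $B-C-D$. Under AMP it entails $B\perp D\mid\{A,C\}$ but not $B\perp D\mid C$, although $A$ is not between $B$ and $D$. Under TS it entails both.

**Theorem 1** *Triplex separation is proper, hereditarily between separated and hereditarily co-connection determined. It is complete for $\mathcal N(n^22^{n-3})$.*

**Proof:** Conditions (R1)–(R3) are immediate, and (R4) follows from (F3). For (R5), condition on the triplexes of the path.

Suppose that $G\not\models_{TS}X\perp Y\mid\mathbf Z$. Lemmas 1 and 2 in Section 7 give a subgraph $T$ with $T\not\models_{TS}X\perp Y\mid\mathbf Z$, whose TS model is that of a DAG with latent and selection variables. Choose one $T$ for each such triple, or take $T=G$ if $G$ has no edges. By (R3), the model of $G$ is the intersection of the models of these subgraphs, of which there are at most $\binom n2 2^{n-2}$. Hence every $G(\mathbf O,\mathbf S,\mathbf L)$ is an intersection of directed graph models, and has both features by Lemma 3.

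By (F4), each $T$ has a faithful distribution in $\mathcal N(1)$. As in Geiger and Pearl [4], draw from these distributions independently and let each vertex carry the vector of its values. A statement holds in the product if and only if it holds in every factor. □

### 3.2. A DATA GENERATING PROCESS

For discrete variables there is a much smaller construction, which needs no tuning of parameters. The *sources* of a vertex $v$ are the bits $u_w$ and $\ell_{vw}$ below, for $w\in\mathrm{ne}(v)$.

1. Draw bits $(u_v)_{v\in\mathbf V}$ from a Markov random field $p(u)\propto\prod_v\psi_v(u_v)\prod_{v-w}\psi_{vw}(u_v,u_w)$, with potentials in $(0,1)$.
2. Independently, draw a hidden bit $\ell_{vw}=\ell_{wv}$ for each undirected edge.
3. Independently, let each vertex $v$ that has sources choose one at random. Let $\sigma_v$ record the choice.
4. Taking parents before children, draw a bit $r_v$. Its probabilities are given by a table indexed by $(u_a,r_a)_{a\in\mathrm{pa}(v)}$, by $\sigma_v$, and by the value of the chosen source.

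The variable observed at $v$ is $(u_v,\sigma_v,r_v)$. It has $\max(4,\,8|\mathrm{ne}(v)|)$ states. Informally, each unit responds to all its parents but consults only one neighbour, and the data record which one.

**Theorem 2** *For all strictly positive parameter values, this process satisfies every independence entailed by $G$ under triplex separation. For almost all values it is faithful. In particular, triplex separation is complete for $\mathcal D(8n)$.*

## 4. The Size of the Variables

### 4.1. BETWEEN SEPARATED PROPERTIES

**Theorem 3**

**(i)** *If a proper, between separated Markov property is complete for $\mathcal D(q)$, then $q(q-1)\ge n-2$.*

**(ii)** *If a proper, between separated Markov property is complete for $\mathcal N(d)$, then $d\ge n-2$.*

**(iii)** *Some proper, between separated Markov property is complete for $\mathcal N(n)$.*

**Proof:** Part (iii) is proved in Section 7. For (i) and (ii), consider the graph with edges $A\to C$ and $C-B_i$, for $1\le i\le n-2$, and take a faithful distribution.

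Lemma 6(a) and intersection give $B_i\perp B_j\mid\{A,C\}$ for $i\ne j$. Between separation then gives $B_i\perp B_j\mid C$. By Corollary 2, the subgraph $A\to C-B_i$ does not entail $A\perp B_i\mid C$. So, by (R3), $A$ and $B_i$ are dependent given $C$.

(i) For each $i$, choose states $b_i$ of $B_i$ and $c_i$ of $C$ such that
$$\varphi_i(a)=P(b_i\mid a,c_i)-P(b_i\mid c_i)$$
is not identically zero. Fix a state $c$, and use the inner product with weights $P(a\mid c)$. If $c_i=c$, then $\varphi_i$ is orthogonal to the constants. If also $c_j=c$ with $j\neq i$, the two independences give
$$\langle\varphi_i,\varphi_j\rangle=P(b_i,b_j\mid c)-P(b_i\mid c)P(b_j\mid c)=0.$$
Hence each $c$ is chosen for at most $q-1$ indices.

(ii) For Gaussian vectors,
$$\mathrm{Cov}(B,B'\mid\mathbf K,A)=\mathrm{Cov}(B,B'\mid\mathbf K)-\mathrm{Cov}(B,A\mid\mathbf K)\,\mathrm{Var}(A\mid\mathbf K)^{-1}\mathrm{Cov}(A,B'\mid\mathbf K).\tag{1}$$
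In the scalar case this is the identity behind weak transitivity [11]. Taking $\mathbf K=\{C\}$ shows that the column spaces of the $n-2$ nonzero matrices $\mathrm{Cov}(A,B_i\mid C)$ are mutually orthogonal with respect to $\mathrm{Var}(A\mid C)^{-1}$. So $A$ has dimension at least $n-2$. □

### 4.2. BETWEEN SEPARATION AFTER SELECTION

A directed graph model stays between separated in every selected subpopulation. Asking the same of chain graphs costs much more.

**Theorem 4** *Let $R$ be a proper Markov property under which every $G(\mathbf O,\mathbf S,\emptyset)$ is between separated. If $R$ is complete for $\mathcal N(d)$, then $d\ge4^{\lfloor(n-1)/5\rfloor}$.*

The proof uses one graph $G_m$, where $m=\lfloor(n-1)/5\rfloor$. Put $\mathbf B_j=\{B_{j1},\dots,B_{j4}\}$ for $1\le j\le m$, and $\mathbf B_{m+1}=\{A\}$. For each $j\le m$, a vertex $C_j$ has the members of $\mathbf B_j$ as neighbours and those of $\mathbf B_{j+1}$ as parents:
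$$\mathbf B_1-C_1\leftarrow\mathbf B_2-C_2\leftarrow\cdots\leftarrow\mathbf B_m-C_m\leftarrow A .$$
We show that $A$ has dimension at least $4^m$ in every faithful nonsingular Gaussian distribution, one dimension for each path from $\mathbf B_1$ to $A$. No vertex of $G_m$ has more than four undirected edges, so Theorems 1 and 2 give the following.

**Corollary 1** *For each $m\geq1$, the TS model of $G_m$ on $5m+1$ variables has a faithful distribution in $\mathcal D(32)$. It also has faithful nonsingular Gaussian distributions, but each of them has a variable of dimension at least $4^m$.*

## 5. Discussion

### 5.1. THE ROLE OF THE CONDITIONS

None of (R2)–(R5) can be dropped from the lower bounds. Each reading below satisfies all the conditions except the one named. Each is hereditarily between separated, by Lemma 3, and complete for $\mathcal N(2)$.

- (R2): Read every chain graph as its skeleton.
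- (R3): Read DAGs by d-separation, and every other chain graph as its skeleton.
- (R4): Replace each undirected edge by a common child that is a selection variable.
- (R5): Entail a statement if it holds both in the DAG formed by the directed edges and in the graph formed by the undirected edges.

### 5.2. SYMMETRIC ASSOCIATIONS

Richardson compared an undirected edge with a latent common cause, a selected common effect and a feedback loop. Lemma 2 shows that, under triplex separation, an undirected edge on a connecting path acts in one of three ways. It acts as a selected common effect if no edge of the path points into either endpoint. It acts as a directed edge if edges point into just one endpoint, and as a latent common cause if they point into both. The same edge may have to act differently on different paths, and the extra states or dimensions keep these roles apart.

## 6. Conclusion

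Chain graphs can be given a proper Markov property that keeps both of Richardson's principles and has a faithful data generating process. No proper property that is between separated can be complete for positive discrete or nonsingular Gaussian variables of a size independent of $n$.

The least Gaussian dimension is determined to within two for between separation, and up to the base of the exponential for its hereditary form. We have not determined that base, nor where the least number of states lies between $\sqrt{n-2}$ and $8n$.

## 7. Proofs

### 7.1. TRIPLEX SEPARATION

Call a chain graph *simple* if its skeleton is a forest and every vertex that has a parent has at most one undirected edge. The first lemma adapts the shortening argument of [14, Lemma 1].

**Lemma 1** *If a path from $X$ to $Y$ is open given $\mathbf Z$ in $G$, then the same is true in some simple subgraph of $G$.*

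**Proof:** Choose an open path $\pi$ and, for each triplex $t$ on it, a directed path $\delta_t$ from $t$ to $\mathbf Z$ that meets $\mathbf Z$ only at its last vertex. The path $\delta_t$ may have length zero. Make these choices so that the total length is least.

Suppose that $\delta_t$ meets $\pi$ again, first at $v$. By symmetry let $v$ lie between $t$ and $Y$. Replace the part of $\pi$ from $t$ to $v$ by that of $\delta_t$. The vertex $t$ and the new vertices are non-triplexes outside $\mathbf Z$. If $v\ne Y$ and the next edge of $\pi$ points out of $v$, then $v$ was and remains a non-triplex. If $v\neq Y$ and it does not, then $v$ is now a triplex, and the rest of $\delta_t$ serves as $\delta_v$. The new path is open and the total length is smaller, a contradiction.

Suppose that $\delta_t$ and $\delta_{t'}$ meet, and let $v$ be the first vertex of $\delta_t$ on $\delta_{t'}$. Replace the part of $\pi$ from $t$ to $t'$ by $t\to\cdots\to v\leftarrow\cdots\leftarrow t'$. Again the rest of $\delta_t$ serves as $\delta_v$, and the total length is smaller.

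So the union of $\pi$ and the $\delta_t$ is a tree, in which $\pi$ is open. A vertex off $\pi$ has no undirected edge in this tree. At a vertex on $\pi$, every incoming or undirected edge belongs to $\pi$, so there are at most two such edges. Hence the tree is simple. □

For a simple graph $T$, form a DAG $D_T$ by keeping the directed edges and replacing each edge $v-w$ by

- $v\to s_{vw}\leftarrow w$, with $s_{vw}$ a selection variable, if neither endpoint has a parent in $T$;
- $v\to w$, if only $w$ has a parent in $T$;
- $v\leftarrow\ell_{vw}\to w$, with $\ell_{vw}$ latent, if both have parents in $T$.

**Lemma 2** *The TS model of a simple graph $T$ is the directed graph model of $D_T$ on $\mathbf V$.*

**Proof:** Paths between vertices of $\mathbf V$ correspond in the two graphs, and the added vertices never block them. If $v$ has no parent in $T$, then it has none in $D_T$, so it is never a triplex and never a collider.

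If $v$ has a parent in $T$, then its only undirected edge, if it has one, becomes an edge into $v$. So $v$ is a triplex on a path exactly when it is a collider on the corresponding path. Moreover $v$ has the same children in both graphs. These children also have parents, so $v$ has the same descendants in both graphs. Thus open paths correspond to d-connecting paths. □

**Lemma 3** *An intersection of directed graph models on $\mathbf O$ is between separated and co-connection determined.*

**Proof:** Let $I=\bigcap_k I_k$. A pair inseparable in $I_k$ is inseparable in $I$. So, for fixed $X,Y$, we have $\mathrm{Between}_k\subseteq\mathrm{Between}$ and $\mathrm{CoCon}_k\subseteq\mathrm{CoCon}$.

Suppose that $X\perp Y\mid\mathbf W\cap\mathrm{Between}$ fails in $I_k$. The d-connecting path given by (F1) has no vertex in $\mathbf W\setminus\mathrm{Between}$. So it still d-connects when these vertices are added to the conditioning set, and $X\perp Y\mid\mathbf W$ fails in $I_k$.

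The sets $\mathbf W$ and $\mathbf W\cap\mathrm{CoCon}$ have the same intersection with $\mathrm{CoCon}_k$. By (F2), either both separate $X$ and $Y$ in $I_k$ or neither does. □

**Lemma 4** *Suppose that on some walk from $X$ to $Y$ every triplex is in $\mathrm{An}(\mathbf Z)$, and each vertex of $\mathbf Z$ occurs at most once and only as a triplex. Then some path from $X$ to $Y$ is open given $\mathbf Z$.*

**Proof:** Take a shortest such walk, and suppose that a vertex $v$ is repeated. Then $v\notin\mathbf Z$. Delete the part between the first and last occurrences of $v$. The shorter walk satisfies the hypothesis unless $v$ has become a triplex and $v\notin\mathrm{An}(\mathbf Z)$.

In that case one of the two retained edges points into $v$. Reversing the walk if necessary, let it be the first. On the original walk, an edge into an inner vertex outside $\mathrm{An}(\mathbf Z)$ must be followed by an edge out of that vertex, whose head is again outside $\mathrm{An}(\mathbf Z)$. So the deleted part is a directed closed walk, which is impossible. □

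**Proof of Theorem 2:** *The independences hold.* Let $G\models_{TS}\mathbf X\perp\mathbf Y\mid\mathbf Z$, and condition on any values of $\sigma_z$ for $z\in\mathbf Z$. We describe the remaining variables by a DAG $D$ with two nodes for each vertex, a device like Peña's error nodes [13].

The nodes are $u_v,r_v,\ell_{vw}$ and $s_{vw}$. For $v\notin\mathbf Z$, the node $r_v$ also carries $\sigma_v$. The edges are:

- $u_v\to s_{vw}\leftarrow u_w$ for each edge $v-w$;
- $u_a\to r_v$ and $r_a\to r_v$ for each edge $a\to v$;
- an edge into $r_v$ from every source of $v$ if $v\notin\mathbf Z$, and from the chosen source only if $v\in\mathbf Z$.

Put $P(s_{vw}=1\mid u_v,u_w)=\psi_{vw}(u_v,u_w)$. The conditional law is then obtained from a distribution Markov to $D$ by conditioning on all $s_{vw}=1$. So it suffices to show that the nodes of $\mathbf X$ and of $\mathbf Y$ are d-separated given the nodes of $\mathbf Z$ and all $s_{vw}$.

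Suppose there is a d-connecting path. Omitting its $s$ and $\ell$ nodes and replacing $u_v,r_v$ by $v$ gives a walk in $G$.

- A node $u_v$ has no parents. If it is on the path, then $v\notin\mathbf Z$, and this occurrence of $v$ is not a triplex.
- A triplex therefore comes from a node $r_v$, which must be a collider. The descendants of $r_v$ are the nodes $r_w$ with $v\in\mathrm{An}(w)$. Hence $v\in\mathrm{An}(\mathbf Z)$.
- A vertex $v\in\mathbf Z$ can occur only through a collider at $r_v$, and so at most once. At most one of the two colliding edges comes from a source, so the occurrence is a triplex.

Lemma 4 now gives an open path from $\mathbf X$ to $\mathbf Y$, a contradiction.

*Faithfulness.* We use the polynomial argument of [10]. Let $G\not\models_{TS}X\perp Y\mid\mathbf Z$, and take $T$ from Lemma 1. By Lemma 2 and (F4), there is a positive binary distribution for $D_T$ in which $X$ and $Y$ are dependent given $\mathbf Z$ and some values of the selection variables. Relabel these values as $1$.

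This conditional distribution is realized by the process with parameters on the boundary of their range. Let the value of $v$ be $r_v$ if $v$ has a parent in $T$, and $u_v$ otherwise. Let each $\sigma_v$ be constant, choosing the source required by $D_T$ if there is one. Let all unused bits be independent and fair.

Up to normalization, the joint probabilities are polynomials in the parameters. Thus $X\perp Y\mid\mathbf Z$ is expressed by the vanishing of certain polynomials, one of which is nonzero at the point just described. Its zero set is null. There are finitely many triples $(X,Y,\mathbf Z)$, so almost every parameter value is faithful. □

### 7.2. THE STRUCTURE OF PROPER PROPERTIES

**Lemma 5** *A compositional graphoid contains the AMP model of $G$ provided that, for each chain component $\tau$, each $v\in\tau$ and each $w\neq v$ not adjacent to $v$, it contains*

- **(P1)** $v\perp w\mid(\tau\cup\mathrm{nd}(\tau))\setminus\{v,w\}$, *if* $w\in\tau$;
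- **(P2)** $v\perp w\mid\mathrm{nd}(\tau)\setminus\{w\}$, *if* $w\in\mathrm{nd}(\tau)$.

**Proof:** Write $\mathbf D=\mathrm{nd}(\tau)$. By (P2) and intersection, $v\perp\mathbf D\setminus\mathrm{pa}(v)\mid\mathrm{pa}(v)$ for all $v\in\tau$. This gives the first kind of statement in (F3).

Let $\mathbf N=\{v\}\cup\mathrm{ne}(v)$ and $\mathbf P=\mathrm{pa}(\mathbf N)$. Weak union and composition give $\mathbf N\perp\mathbf D\setminus\mathbf P\mid\mathbf P$, and hence $v\perp\mathbf D\setminus\mathbf P\mid\mathrm{ne}(v)\cup\mathbf P$. By (P1) and intersection, $v\perp\tau\setminus\mathbf N\mid\mathrm{ne}(v)\cup\mathbf D$. Contraction gives the second kind of statement in (F3). □

An ordered partition of $\mathbf V$ into blocks is *compatible* with $G$ if undirected edges lie within blocks and directed edges point to later blocks. Write $[Y]$ for the block of $Y$, and $\mathrm{past}(Y)$ for the union of the earlier blocks.

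**Lemma 6** *Let $R$ be proper, and let all its models be graphoids. In (a) and (c), $X$ and $Y$ are non-adjacent in a graph $G$ with a compatible partition.*

**(a)** *If $X\in[Y]$, then $G\models_R X\perp Y\mid([Y]\cup\mathrm{past}(Y))\setminus\{X,Y\}$.*

**(b)** *An isolated vertex is independent of the set of all other vertices. Hence adding it to a conditioning set, or removing it, has no effect.*

**(c)** *$R$ is of one of the following two types.*

- *Type L: whenever $X\in\mathrm{past}(Y)$, we have $G\models_R X\perp Y\mid([Y]\cup\mathrm{past}(Y))\setminus\{X,Y\}$.*
- *Type A: whenever $X\in\mathrm{past}(Y)$, we have $G\models_R X\perp Y\mid\mathrm{past}(Y)\setminus\{X\}$. Moreover, the graph $X\to v-Y$ does not entail $X\perp Y\mid v$.*

**Proof:** Let $K$ have every edge compatible with the partition, except the edge between $X$ and $Y$. By (R4), $K\models_R X\perp Y\mid\mathbf Z$ for some $\mathbf Z$. By (R3), this statement holds in $G$. It also holds, for every other vertex $v$, in the subgraph $K_v$ formed by the two edges joining $v$ to $X$ and $Y$. We use these subgraphs to identify $\mathbf Z$.

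By (R2), $v\in\mathbf Z$ if $K_v$ is $X\leftarrow v\to Y$, $X\to v\to Y$ or $X-v-Y$. Also $v\notin\mathbf Z$ if $K_v$ is $X\to v\leftarrow Y$. When $X\in[Y]$ no other form arises, which proves (a).

For (b), let $w$ be isolated, and let $\tau_1,\dots,\tau_k$ be a compatible partition of the other vertices. We may add $w$ to any block $\tau_i$. Then (a) and intersection give $w\perp\tau_i\mid\tau_1\cup\dots\cup\tau_{i-1}$. Contraction over $i$ proves (b).

When $X\in\mathrm{past}(Y)$, two further forms of $K_v$ arise: $X-v\to Y$ and $X\to v-Y$. By (b), whether a set separates $X$ and $Y$ in such a graph depends only on whether it contains $v$. By (R4) and (R5), exactly one of the two possibilities separates. By (R1), which one does so depends only on the form.

To settle $X-v\to Y$, take a fourth vertex $w$ and a partition whose first blocks are $\{X,v\},\{w\},\{Y\}$. The corresponding $\mathbf Z$ contains $w$. It separates $X$ and $Y$ in the DAG $X\to w\leftarrow v\to Y$, a subgraph of $K$, so it also contains $v$. Thus for this form the separating sets contain $v$.

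Only $X\to v-Y$ remains. If its separating sets contain $v$ we obtain type L, and otherwise type A. □

**Lemma 7** *Let a distribution be strictly positive on a finite state space, or nonsingular Gaussian. Suppose that*
$$A\perp B,\qquad A\perp D\mid\{B,C\},\qquad B\perp C\mid\{A,D\},\qquad A\perp D\mid C.$$
*Then $A\perp B\mid\{C,D\}$.*

**Proof:** Integrals are sums in the discrete case. By the second and third statements and the Hammersley–Clifford theorem [5, Theorem 3.9],
$$p(a,b,c,d)=e(a,b)f(a,c)g(c,d)h(b,d),$$
with positive continuous factors. Put $N(a,b)=\iint f(a,c)g(c,d)h(b,d)\,\mathrm dc\,\mathrm dd$. Since $A\perp B$, we have $e(a,b)=p(a)p(b)/N(a,b)$. Therefore
$$p(a,c,d)=p(a)f(a,c)g(c,d)k(a,d),\qquad k(a,d)=\int\frac{p(b)h(b,d)}{N(a,b)}\,\mathrm db .$$
Fixing $c$ and using $A\perp D\mid C$ gives $k(a,d)=\alpha(a)\beta(d)$. Exchanging the order of integration,
$$F(a,a'):=\int p(b)\frac{N(a',b)}{N(a,b)}\,\mathrm db=\iint f(a',c)g(c,d)k(a,d)\,\mathrm dc\,\mathrm dd=\alpha(a)\gamma(a')$$
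for some function $\gamma$. As $F(a,a)=1$ for all $a$, it follows that $F(a,a')F(a',a)=1$.

Thus $\rho=N(a',B)/N(a,B)$ satisfies $E(\rho)E(1/\rho)=1$. By the equality case of the Cauchy–Schwarz inequality, $\rho$ is constant. So $N$, and hence $e$, is a function of $a$ times a function of $b$. The factorization of $p$ now gives the conclusion. □

**Corollary 2** *A proper, between separated property that is complete for some $\mathcal D(q)$ or $\mathcal N(d)$ is of type A. In the Gaussian case, it entails every AMP independence.*

**Proof:** Suppose it is of type L. Consider $A\to C-D\leftarrow B$, with first blocks $\{A,B\},\{C,D\}$. Lemma 6 gives the first three hypotheses of Lemma 7. Between separation gives $A\perp D\mid C$ and $B\perp C\mid D$.

Applying Lemma 7 to a faithful distribution, we obtain $A\perp B\mid\{C,D\}$. Contraction then gives $A\perp B\mid C$ and $A\perp B\mid D$. By Lemma 6(b), every set separates $A$ and $B$, contrary to (R5).

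For the last assertion, list the chain components in $\mathrm{nd}(\tau)$ first, then $\tau$, then the rest. Lemma 6 gives (P1) and (P2), and Lemma 5 applies. □

### 7.3. THE EXPONENTIAL LOWER BOUND

**Proof of Theorem 4:** Assume $m\ge1$, and take a faithful nonsingular Gaussian distribution for $G_m$. By Corollary 2, $R$ entails all AMP independences. Put
$$\mathbf E_j=\{A\}\cup\bigcup_{j<l\le m}(\mathbf B_l\cup\{C_l\}),\qquad \mathbf F_j=\mathbf B_j\cup\bigcup_{l<j}(\mathbf B_l\cup\{C_l\}).$$

*Claim: if $i\neq i'$ and $\mathbf S\subseteq\mathbf E_j$, then $B_{ji}\perp B_{ji'}\mid\{C_j\}\cup\mathbf S$.*

For $\mathbf S=\mathbf E_j$ this is an AMP independence. Indeed, all parents of $C_j$ are conditioned on, so $B_{ji}-C_j-B_{ji'}$ is blocked. Any other path has a triplex at $C_{j-1}$, which has no children and is not conditioned on.

For general $\mathbf S$, consider the model $G_m(\mathbf V\setminus\mathbf S,\mathbf S,\emptyset)$. Every path of $G_m$ from $\mathbf F_j$ to $\mathbf E_j$ has a triplex at $C_j$, so $\mathbf F_j\perp\mathbf E_j$. Hence the inseparability graph of the selected model has no edge between $\mathbf F_j$ and $\mathbf E_j\setminus\mathbf S$. Isolated vertices of $G_m$ remain isolated in it. It follows that no vertex of $\mathbf E_j\setminus\mathbf S$ is between $B_{ji}$ and $B_{ji'}$, whereas $C_j$ is. Between separation, applied to the conditioning set $\{C_j\}\cup(\mathbf E_j\setminus\mathbf S)$, proves the claim.

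For a sequence $s=(s_j,\dots,s_m)$ with entries in $\{1,2,3,4\}$, put
$$B_s=B_{js_j},\qquad \mathbf W_s=\{C_l:j\le l\le m\}\cup\{B_{li}:j\le l\le m,\ i\ne s_l\}.$$
Let $U_s$ be the column space of $\mathrm{Cov}(A,B_s\mid\mathbf W_s)$. For the empty sequence let $\mathbf W_s=\emptyset$ and $U_s=\mathbb R^{\dim A}$.

Now fix $j\geq1$ and $s=(s_{j+1},\dots,s_m)$, which is empty if $j=m$. Write $is$ for $s$ with $i$ prefixed, and put $\mathbf K=\mathbf W_s\cup\{C_j\}$.

*The four spaces $U_{is}$ are linearly independent.* By the claim, the members of $\mathbf B_j$ are uncorrelated given $\mathbf K$. Since $\mathbf W_{is}=\mathbf K\cup(\mathbf B_j\setminus\{B_{ji}\})$, this gives
$$\mathrm{Cov}(A,B_{ji}\mid\mathbf W_{is})=\mathrm{Cov}(A,B_{ji}\mid\mathbf K).$$
By the claim they are also uncorrelated given $\mathbf K\cup\{A\}$. So (1) shows that the $U_{is}$ are mutually orthogonal with respect to $\mathrm{Var}(A\mid\mathbf K)^{-1}$.

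*Each $U_{is}$ lies in $U_s$.* This is trivial if $j=m$. Otherwise $\mathbf W_s\cup\{B_s\}$ contains $\mathbf B_{j+1}$. Every path from $\{B_{ji},C_j\}$ to $A$ uses an edge out of a member of $\mathbf B_{j+1}$, so $A\perp\{B_{ji},C_j\}\mid\mathbf W_s\cup\{B_s\}$. Hence the residual from the regression of $A$ on $B_s$ and $\mathbf W_s$ is independent of $(B_s,\mathbf W_s,B_{ji},C_j)$. Therefore
$$\mathrm{Cov}(A,B_{ji}\mid\mathbf K)=\mathrm{Cov}(A,B_s\mid\mathbf W_s)\,\mathrm{Var}(B_s\mid\mathbf W_s)^{-1}\,\mathrm{Cov}(B_s,B_{ji}\mid\mathbf K),$$
and the columns of this matrix lie in $U_s$.

*If $s$ has length $m$, then $U_s\ne0$.* Consider the subgraph formed by the path
$$B_{1s_1}-C_1\leftarrow B_{2s_2}-C_2\leftarrow\cdots-C_m\leftarrow A.$$
By (R5), some set fails to separate its endpoints. The path must be AMP-open given that set, so the set meets the path in exactly $\{C_1,\dots,C_m\}$. By Lemma 6(b), $\mathbf W_s$ also fails to separate the endpoints in this subgraph. By (R3), it fails in $G_m$. Faithfulness gives $U_s\neq0$.

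The first two facts give $\dim U_s\ge\sum_i\dim U_{is}$ whenever $s$ has length less than $m$. With the third, induction gives $\dim A\ge4^m$. □

### 7.4. A CONSTRUCTION IN DIMENSION $n$

**Proof of Theorem 3(iii):** We define a family $\mathcal M(G)$ of centred Gaussian distributions. The variable at $v$ is $x_v=(u_v,r_v)\in\mathbb R^n$, where $u_v$ is a scalar and $r_v$ has a coordinate, with unit vector $e_w$, for each $w\ne v$. The following *basic variables* are independent:

- a nonsingular Gaussian vector $u$, whose precision matrix vanishes off the diagonal except at undirected edges;
- a standard normal $\ell_{vw}$ for each undirected edge;
- a Gaussian vector $\varepsilon_v$ for each vertex, with positive diagonal covariance matrix.

Taking parents before children, put
$$r_v=\sum_{w\in\mathrm{ne}(v)}(a_{vw}u_w+b_{vw}\ell_{vw})e_w+\sum_\Gamma\mu_{v,\Gamma}+\varepsilon_v,\qquad \mu_{v,\Gamma}=M_{v,\Gamma}\,x_{\mathrm{pa}(v)\cap\Gamma}.\tag{2}$$
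Here $\Gamma$ ranges over the branches at $v$, and $\mu_{v,\Gamma}=0$ if $\Gamma$ contains no parent. The coefficients are arbitrary, subject to one restriction: each *message* $\mu_{v,\Gamma}$ is *isotropic*, meaning that its covariance matrix is a multiple of the identity.

These distributions are nonsingular. Let $G$ entail under $R$ the statements that hold throughout $\mathcal M(G)$. Clearly (R1) holds.

Basic variables belonging to different chain components are independent. The vertex $v$ is not anterior to any of its parents, so every vertex anterior to a parent in $\Gamma$ lies in $\Gamma$. Hence:

(∗) *The message $\mu_{v,\Gamma}$ is a function of the basic variables of chain components contained in $\Gamma$.*

*Step 1: $R$ is complete for $\mathcal N(n)$.* Let $\Gamma$ contain a parent of $v$, and let $\Sigma$ be the covariance matrix of $x_{\mathrm{pa}(v)\cap\Gamma}$. The message is isotropic exactly when $M_{v,\Gamma}=tO\Sigma^{-1/2}$, where $t\in\mathbb R$ and $O$ has orthonormal rows. The matrix $O$ has $n-1$ rows and at least $n$ columns, so it ranges over a connected Stiefel manifold.

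Using $(t,O)$ in place of each $M_{v,\Gamma}$, the covariance matrices of $\mathcal M(G)$ form the image of a connected real analytic manifold under an analytic map. A statement that fails at some point therefore holds only on a null set. So almost every parameter value is faithful.

*Step 2: if $H$ is a subgraph of $G$, then $\mathcal M(H)\subseteq\mathcal M(G)$.* Give the missing edges zero coefficients. Each branch of $G$ at $v$ is a union of branches of $H$ at $v$. By (∗) their messages are independent, so their sum is isotropic. This proves (R3).

*Step 3: every AMP independence is entailed.* Fix a chain component $\tau$. For $v\in\tau$, let $y_v$ be $x_v$ with the messages subtracted from $r_v$. Then $y_\tau$ is independent of $x_{\mathrm{nd}(\tau)}$, which gives (P2).

Write $y_{v,w}$ for coordinate $w$ of the second part of $y_v$. Given $u$, the pairs $(y_{v,w},y_{w,v})$ for edges $v-w$ are independent, and the law of each depends only on $u_v$ and $u_w$. The remaining coordinates are independent noise. So the density of $y_\tau$ factorizes over the vertices and edges of $\tau$, which gives (P1). Now apply Lemma 5.

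*Step 4: every entailed statement is a TS independence.* Let $G\not\models_{TS}X\perp Y\mid\mathbf Z$, and take $T$ from Lemma 1. Take a faithful linear Gaussian model for $D_T$, condition on its selection variables being zero, and call the resulting scalars $z_v$.

We embed $z$ in a member of $\mathcal M(T)$. If $v$ has no parent in $T$, let $z_v$ be $u_v$. Otherwise let it be a coordinate of $r_v$, namely the one indexed by the neighbour of $v$ in $T$ if there is one. Call the other coordinates *idle*. The equations for $z$ have the form (2), apart from the isotropy restriction.

In $T$ each branch at $v$ contains at most one parent $p$, which contributes a term $\beta z_p$ to $z_v$. Fill the other $n-2$ coordinates of this message with uncorrelated linear combinations of the idle coordinates of $x_p$, each of variance $\beta^2\mathrm{Var}(z_p)$. Give the idle coordinates no other input except their own noise. By induction they are jointly independent of $z$, and all messages are isotropic. So $X\perp Y\mid\mathbf Z$ fails in a member of $\mathcal M(T)\subseteq\mathcal M(G)$.

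Since both AMP and TS are proper, Steps 3 and 4 give (R2), (R4) and (R5).

*Step 5: removing a branch.* Let $\Gamma$ be a branch at $v$, and obtain $G'$ by deleting all edges that meet $\Gamma$. We show that a statement about $\mathbf V\setminus\Gamma$ entailed by $G'$ is entailed by $G$. It suffices to show that the marginal on $\mathbf V\setminus\Gamma$ of any member of $\mathcal M(G)$ is, after an invertible linear change of $x_v$, the marginal of a member of $\mathcal M(G')$.

Marginalizing $u_\Gamma$ changes the remaining precision matrix only in its $(v,v)$ entry. Also $u_\Gamma$ is independent of the rest of $u$ given $u_v$. So the first sum in (2), restricted to $w\in\Gamma$, can be written as $cu_v+\zeta$. Here $c$ is a constant vector, $\zeta$ is independent of $u_{\mathbf V\setminus\Gamma}$, and both are supported on the coordinates indexed by $\Gamma$.

Put $\varepsilon'=\varepsilon_v+\mu_{v,\Gamma}+\zeta$. By (∗), the three terms are independent of one another and of the remaining basic variables outside $\Gamma$. The first two terms have diagonal covariance matrices. So the covariance matrix of $\varepsilon'$ is diagonal except for the block indexed by $\Gamma$. Diagonalize this block by an orthogonal matrix $Q$ that fixes $e_w$ for every $w\notin\Gamma$, and replace $r_v$ by
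$$Q(r_v-cu_v)=\sum_{w\in\mathrm{ne}(v)\setminus\Gamma}(a_{vw}u_w+b_{vw}\ell_{vw})e_w+\sum_{\Gamma'\ne\Gamma}Q\mu_{v,\Gamma'}+Q\varepsilon'.$$
This has the form (2) for $G'$, and the rotated messages are isotropic.

For $w\notin\Gamma\cup\{v\}$, the parents of $w$ are grouped into branches in the same way in $G$ and $G'$, because a path between vertices outside $\Gamma$ cannot enter $\Gamma$. Rewriting the messages to $w$ in terms of the new $x_v$ leaves them unchanged as random vectors. This completes the step.

*Step 6: $R$ is between separated.* Let $G\models_R X\perp Y\mid\mathbf W$. If $X$ and $Y$ lie in different connected components of the skeleton, then $G\models_R X\perp Y$ by Step 3, as required.

Otherwise let $\mathbf B=\mathrm{Between}(X,Y)$. It is the union of the biconnected components of the skeleton that a path from $X$ to $Y$ traverses. Each connected component of the skeleton with $\mathbf B$ removed is therefore adjacent to at most one vertex of $\mathbf B$, and is a branch at a vertex of $\mathbf B$. Delete the edges meeting these branches, one branch at a time, to obtain $H$.

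By Step 2, $H\models_R X\perp Y\mid\mathbf W$. The vertices outside $\mathbf B$ are isolated in $H$, so $H\models_R X\perp Y\mid\mathbf W\cap\mathbf B$. Repeated use of Step 5 shows that $G$ entails this statement. □
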